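# Locally Private and Robust Sequential Protocols: An Almost Tight Black-Box Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to make an arbitrary locally differentially private (LDP) protocol robust. We consider sequentially interactive $\varepsilon$-LDP protocols with $\varepsilon\le1$ and i.i.d. data. An online adversary with known budgets may replace $m_{\rm pre}$ data points before privatization and $m_{\rm post}$ reports after it. Put $m=m_{\rm post}+\varepsilon m_{\rm pre}$. We show that any protocol that solves a task with $n$ users and failure probability $\delta$ can be turned into one that withstands this adversary, fails with probability at most $\delta+O(1/\log n)$, and uses

$$n^{o(1)}\Big(n+m\sqrt{n/\log(1/\delta)}\Big)$$

users. For small $\delta$ and $n\gtrsim\varepsilon^{-2}\log(1/\delta)$, this is optimal in the worst case over tasks, up to the factor $n^{o(1)}$. For estimation over a finite family $\mathcal P$ with $N$ users and $\alpha^2N\ge1+\ln|\mathcal P|$, we also prove a converse for each problem: tolerating an $\alpha$ fraction of corrupted reports is equivalent to reaching failure probability $e^{-\alpha^2N}$ without corruption, up to $N^{o(1)}$ factors in the sample size and the exponent. The main ingredient is an almost linear version of the equivalence between LDP and statistical queries.

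## 1 Introduction

Locally private learning is often a conversation. A platform tuning a recommender asks one user a question, receives a randomized answer, and uses it to choose the question for the next user. Three features of such a system matter here.

**Privacy.** Under LDP [KLNRS11; DJW18], each report depends only weakly on its user's data. The analyzer must therefore react to small changes in the reports.

**Interaction.** Choosing questions adaptively can reduce the number of users exponentially [KLNRS11]. It also means that one wrong step can make all later questions useless.

**Corruption.** An attacker may alter reports (LDP-then-Corruption, LTC), raw data (Corruption-then-LDP, CTL), or both (C-LDP-C). An attacker who watches the conversation can spend its whole budget at the worst moment.

Zhou and Zhang [ZZ24] compared these orders for scalar means and for bandits. For a mean with bounded $k$-th moment under $\alpha$-Huber corruption, their rates can be rewritten as

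$$\text{LTC: }\Big(\frac{\alpha+\sqrt{\log(1/\delta)/n}}{\varepsilon}\Big)^{1-1/k},\qquad \text{CTL: }\Big(\frac{\varepsilon\alpha+\sqrt{\log(1/\delta)/n}}{\varepsilon}\Big)^{1-1/k}.$$

This form shows two exchange rates. Corrupting an $\alpha$ fraction of the reports costs as much as demanding failure probability $e^{-\alpha^2n}$, and one corrupted datum is worth $\varepsilon$ corrupted reports. This suggests the following question:

*Can every locally private protocol, however adaptive, be made robust at these exchange rates?*

**Our contributions.** The answer is yes up to subpolynomial factors, for sequential protocols with $\varepsilon\le 1$, i.i.d. data, and an online adversary with known budgets.

1. We give a task-independent transformation with the user count stated above, and an almost matching worst-case lower bound (Theorem 1). In particular, $n^{1+o(1)}$ users suffice to protect any $n$-user protocol against $\sqrt n$ adaptively corrupted reports.

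2. We simulate any $n$-user protocol by adversarially answered statistical queries (SQs) whose tolerances satisfy $\sum_i\tau_i^{-2}\le\varepsilon^2n^{1+o(1)}$ (Theorem 2). The reverse simulation loses only logarithmic factors. So this sum captures the sample complexity of sequential LDP up to subpolynomial factors.

3. We give an interactive code that runs any randomized adaptive SQ algorithm on corrupted users (Theorem 3).

4. For estimation over families of small metric entropy, we show that robustness under LTC and high confidence are equivalent, up to subpolynomial factors (Theorem 4).

**Related Work.** Corruption after privatization was first studied systematically by Cheu et al. [CSU21], for non-interactive protocols. That paper and its successors treat particular problems, such as discrete distributions [ASZ21; CS23], heavy-tailed means and bandits [ZZ24], histograms [SIH26] and sparse vectors [Zha+26]. Li et al. [LBY22] study corruption before privatization.

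Among general results, Chen and Rakhlin [CR25] give complexity measures for private, query-based and robust decision making. Their general upper and lower bounds are separated by the log-size of the model class, whereas Theorems 1–3 do not involve the model class. Blanc et al. [BLMT22] compare adaptive and oblivious adversaries who corrupt a sample before the algorithm runs. In the central model, privacy and robustness are linked by general transformations [GH22; HKMN23; AUZ23]. Theorem 4 gives a link of this kind for the local model.

## 2 Problem Setup

Throughout, $\varepsilon\in(0,1]$ and $P\psi=\mathbb E_{X\sim P}\psi(X)$. We write $QP$ for the output law of a channel $Q$ on input $X\sim P$. Reports, coins and oracle answers range over countable sets, which avoids questions of measurability. We set

$$l=\lceil\ln n\rceil,\qquad \omega(n)=\exp\big(C\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)}.$$

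Here $C$ is a universal constant that may differ between theorems. "Large $n$" means larger than a universal constant.

**Definition 1 (Sequential protocol).** Users hold i.i.d. data $X_i\sim P$ and report once each. Using its coins and the earlier reports, the analyzer chooses a channel $Q_i$ with $Q_i(y|x)\le e^\varepsilon Q_i(y|x')$ for all $x,x',y$. User $i$ reports $Y_i\sim Q_i(\cdot|X_i)$. We write $\Pi_P$ for the law of the final output of protocol $\Pi$ without corruption.

**Definition 2 (Online corruption).** The adversary knows $P$ and the protocol. It sees everything generated so far, including $Q_i$ and $X_i$, but no future data or coins.

- For at most $m_{\rm pre}$ users, it may replace $X_i$ before $Q_i$ is applied.
- For at most $m_{\rm post}$ users, it may replace $Y_i$ after seeing it.

Its *effective budget* is $m=m_{\rm post}+\varepsilon m_{\rm pre}$. LTC is the case $m_{\rm pre}=0$, and CTL is the case $m_{\rm post}=0$.

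**Definition 3 (Task).** A task is a family $\mathcal P$ of distributions, with a set $E_P$ of wrong outputs for each $P\in\mathcal P$. The failure probability of a protocol is the worst-case probability that it outputs an element of $E_P$ or aborts.

**Definition 4 (SQ algorithm, [Kea98]).** A query is a pair $(\psi,\tau)$ with $|\psi|\le1$ and $\tau\in(0,1]$. Its *cost* is $\tau^{-2}$. An answer $v$ is a *fault* if $|v-P\psi|>\tau$. A randomized adaptive algorithm $\mathcal A$ has cost $S$ if its queries cost at most $S$ in total in every run. The oracle knows $P$ and sees the past of $\mathcal A$, but not its future coins. For fixed $P$ and a set $E$ of outputs, let

$$\mathrm{Fail}_f(\mathcal A)=\sup_{\text{oracles}}\mathbb P[\text{the output is in }E\text{ and there are at most }f\text{ faults}].$$

The usual SQ model is the case $f=0$.

## 3 Arbitrary Tasks

Our main result determines the worst-case price of robustness.

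**Theorem 1 (Price of Robustness).** *Let $n$ be large, $\delta\le1/16$ and $n\ge216\,\varepsilon^{-2}\ln(1/\delta)$. Consider the tasks that a sequential $\varepsilon$-LDP protocol solves with $n$ uncorrupted users and failure probability $\delta$. Let $N^*$ be the least number of users that suffices to solve each of them with failure probability $1/4$ under online corruption with known budgets $(m_{\rm pre},m_{\rm post})$. Then, for a universal $c>0$,*

$$c\Big(n+m\sqrt{\tfrac n{\ln(1/\delta)}}\Big)\le N^*\le\omega(n)\Big(n+m\sqrt{\tfrac n{\ln(1/\delta)}}\Big).$$

*Remark 1.* The two budgets enter only through $m_{\rm post}+\varepsilon m_{\rm pre}$. Thus the $1/\varepsilon$ separation of [ZZ24] also governs the worst case over all tasks. The bound does not depend on the domain, the dimension, or the number of rounds.

The theorem follows from the next two propositions, proved in Appendices A and B.

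**Proposition 1 (Lower Bound).** *Under the assumptions of Theorem 1, one of these tasks requires $N\ge c\,(n+m\sqrt{n/\ln(1/\delta)})$ users.*

**Proposition 2 (Upper Bound).** *Let $n$ be large, $\delta\in(0,1/2]$ and $m\ge0$. Every $n$-user sequential $\varepsilon$-LDP protocol $\Pi$ can be transformed into a sequential $\varepsilon$-LDP protocol $\Pi'$ with one-bit reports and at most $\omega(n)(n+m\sqrt{n/\ln(1/\delta)})$ users, with the following property. For every $P$ and $E$ with $\Pi_P(E)\le\delta$, and every online adversary with effective budget $m$,*

$$\mathbb P[\Pi'\text{ aborts or outputs an element of }E]\le\delta+6/l.$$

The transformation has two stages. Section 4 replaces the users by statistical queries, and Section 5 answers these queries using corrupted users.

## 4 From Users to Statistical Queries

**Theorem 2 (Almost Linear SQ Simulation).** *For large $n$, every $n$-user sequential $\varepsilon$-LDP protocol $\Pi$ has an SQ algorithm $\mathcal A$ of cost $\varepsilon^2n\,\omega(n)$ such that, for all $P$, $E$ and $f\ge0$,*

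$$\mathrm{Fail}_f(\mathcal A)\le100^f\,(1+1/l)\,\Pi_P(E)^{1-1/l}.$$

*In particular, against any fault-free oracle, the output law is within total variation distance $3/l$ of $\Pi_P$.*

**Comparisons to related work.** Take $\varepsilon$ and the simulation error to be constants. The simulation of [KLNRS11] uses $O(n)$ queries of tolerance $\Theta(1/n)$, so its cost is of order $n^3$. The simulation of one-bit samples by Feldman et al. [FGRVX17] allows tolerance $\Theta(n^{-1/2})$, for a cost of order $n^2$. The exponent in Theorem 2 cannot be lowered. By Theorem 3 with $m=f=0$, cost $S$ can be implemented with $\widetilde O(S/\varepsilon^2)$ users, and the task of Proposition 1 needs $\Omega(n)$.

**Key intuition behind the simulation.** A private report is essentially a coin whose bias is linear in $P$. Estimating $n$ such biases well enough to imitate all the coins costs $n^2$. We instead estimate them coarsely, draft $B$ outcomes at a time, and accept or reject each draft, as in speculative decoding [LKM23].

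The correct acceptance probability is a polynomial in $P$. We realize it with a Bernoulli factory [KO94] that flips a few coins whose biases are again *linear* in $P$. The factory uses the random coloring idea of [AYZ95]. Up to logarithmic factors, the number of coins drops by a factor $B$ and their squared range grows by a factor $B$. The product of the two is nearly preserved, so we can recurse until almost no coins remain.

Formally, a *coin algorithm* is an SQ algorithm that may also call $\mathrm{Flip}(g)$ for a bounded function $g$. The flip is *legal* if $|Pg|\le4/5$, and it then returns a fresh sign with mean $Pg$. Otherwise the oracle chooses the sign. The algorithm has *type* $(q,M,s)$ if in every run:

- it makes at most $q$ flips, each with $|g|\le M$;
- in each of the stretches into which the flips divide the run, its queries cost at most $s$.

**Algorithm 1: Compressing a coin algorithm $\mathcal A$ of type $(q,M,s)$**

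*Parameters:* $d=l^4$, $B=\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$ and $M'=M\sqrt{6000\,d^3B}$.

*Trial.* Run $\mathcal A$ from the committed state until it has made $B$ flips or halted, passing its queries to the oracle. Replace its $j$-th flip, $\mathrm{Flip}(g_j)$, by the following steps.

1. Ask $(g_j/M,\,B^{-2}/M)$. Multiply the answer by $M$ and clip it to $[-M,M]$ to get an estimate $a_j$. If $M\le B^{-2}$, take $a_j=0$ without asking.
2. Clip $a_j$ to $[-0.9,0.9]$ to get $b_j$. Draw a sign $z_j$ with mean $b_j$ and give it to $\mathcal A$.
3. Record $h_j(x)=\dfrac{z_j}{1+z_jb_j}\,(g_j(x)-a_j)$.

*Test.*

1. Draw $k$ uniformly from $[d]$. Give each $j$ an independent uniform color in $[k]$.
2. For $i\in[k]$, let $G_i=(dk^k/k!)^{1/k}\sum_{j\text{ of color }i}h_j$. Clip $G_i$ to $[-M',M']$ to get $\bar G_i$.
3. Call $\mathrm{Flip}(\bar G_i)$ for each $i\in[k]$. Pass if the product of the signs is $+1$.

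*Main loop.* Run a trial and then a test. Commit the trial's final state if the test passes, or if this was the $d$-th trial from the current committed state. Stop when a halted state is committed, and return its output.

Theorem 2 is proved in Appendix C by iterating Algorithm 1.

## 5 From Statistical Queries to Corrupted Users

**Theorem 3 (Interactive Coding).** *Let $\mathcal A$ be an SQ algorithm of cost $S\ge1$. Let $m\ge0$ and $\kappa\in(0,1/2]$, let $f\ge0$ be an integer, and put $\lambda=\ln(2S/(\varepsilon\kappa))$. There is a sequential $\varepsilon$-LDP protocol with one-bit reports and*

$$O\Big(\frac{\lambda^6S}{\varepsilon^2}+\frac{\lambda^4m}{\kappa\varepsilon}\sqrt{\frac S{f+1}}\Big)$$

*users such that, for all $P$ and $E$ and every online LTC adversary with budget $m$,*

$$\mathbb P[\text{abort, or output in }E]\le(600S)^{2f}\,\mathrm{Fail}_{3f}(\mathcal A)+\kappa.$$

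*Remark 2.* Take $f=0$, constant $\kappa$, and $q$ adaptive queries of tolerance $\tau$. The corruption term is then $\widetilde O(m\sqrt q/(\varepsilon\tau))$. Protecting each query separately would cost order $mq/(\varepsilon\tau)$.

**Key intuition behind the code.** As in interactive coding [Sch96], we audit past answers at every dyadic scale and rewind when an audit fails. Audits combine queries with random signs, in the manner of [CSU21].

Rewinding creates a new attack: the adversary can watch the coins of $\mathcal A$ and force a rewind whenever it dislikes them. We therefore never erase a proposed answer or the coins that followed it. A random threshold, a device also used in replicable learning [ILPS22], fixes whether the answer ought to be kept *before* those coins are drawn.

The protocol is Algorithm 2 in Appendix D, where Theorem 3 is proved.

## 6 Estimation

Consider estimating a parameter $\vartheta(P)$, for $P\in\mathcal P$, in a metric space.

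- Let $\phi^*_\delta(n)$ be the infimum of the errors that $n$-user sequential $\varepsilon$-LDP protocols can guarantee with probability $1-\delta$ without corruption.
- Let $\phi^*_{\rm LTC}(\alpha,N)$ and $\phi^*_{\rm CTL}(\alpha,N)$ be the same quantity for $N$ users, probability $3/4$, and $\lfloor\alpha N\rfloor$ online corruptions of the given kind.

**Theorem 4 (Robustness and Confidence).** *Let $\alpha\in(0,1)$.*

*(i) Let $N$ be large, $n=\lfloor N/(2\omega(N))\rfloor$ and $\delta=\exp(-2-2\omega(N)\alpha^2N)$. Then $\phi^*_{\rm LTC}(\alpha,N)\le\phi^*_\delta(n)$. The same holds for CTL, with $\varepsilon\alpha$ in place of $\alpha$ in the definition of $\delta$.*

*(ii) Let $n$ and $\delta$ be arbitrary. Suppose $\mathcal P$ has a $(1/n)$-net of size $e^H$ in total variation, and $n\ge128(H+\ln(e/\delta))/\alpha^2$. Then $\phi^*_\delta(n)\le2\phi^*_{\rm LTC}(\alpha,N)$ for every $N$.*

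The proof is in Appendix E. For finite $\mathcal P$, large $N$ and $\alpha^2N\ge1+\ln|\mathcal P|$, the two parts give

$$\tfrac12\,\phi^*_{\exp(-\alpha^2N)}(256N)\ \le\ \phi^*_{\rm LTC}(\alpha,N)\ \le\ \phi^*_{\exp(-4\omega(N)\alpha^2N)}\big(\lfloor N/(2\omega(N))\rfloor\big).$$

*Remark 3.* Part (i) turns any high-probability bound into a robust one. Applied to the corruption-free bound of [ZZ24], it returns both rates displayed in the introduction, at constant confidence and up to a factor $N^{o(1)}$. We do not claim a converse for CTL.

## 7 Conclusion

The exchange rates found in [ZZ24] for a scalar mean can be achieved for every sequential protocol, up to a subpolynomial factor. We do not know whether $\omega(n)$ can be made polylogarithmic. Our results do not cover protocols that return to the same user, unknown budgets, or online regret, where the data depend on the learner's actions.

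## A Proof of Proposition 1

For fixed $y$, the values $Q(y|x)$ lie within a factor $e^\varepsilon\le1+2\varepsilon$ of each other. Hence

$$|QP(y)-QP'(y)|\le2\varepsilon\,\mathrm{TV}(P,P')\,QP'(y).\tag{1}$$

This gives the standard contractions $\mathrm{TV}(QP,QP')\le\varepsilon\mathrm{TV}(P,P')$ and $\mathrm{KL}(QP\|QP')\le4\varepsilon^2\mathrm{TV}(P,P')^2$ (cf. [DJW18]).

**Step 1: The task.** Let $k=\lceil1/\delta\rceil$ and $p^2=216\ln(1/\delta)/(\varepsilon^2n)\le1$. For $v\in[k]$, let $P_v$ put mass $p$ on $v$ and the rest on $0$. The task is to output $v$.

To solve it, assign each user fresh random signs $s_1,\dots,s_k$, and put $s_0=0$. The user reports a sign $Y$ with mean $\varepsilon s_X/3$. The score of $w$ is the average of $s_wY$ over the users, and has mean $(\varepsilon p/3)\mathbb 1\{w=v\}$. By Hoeffding's inequality, the largest score identifies $v$ except with probability $ke^{-n\varepsilon^2p^2/72}=k\delta^3\le\delta$.

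**Step 2: Without corruption.** Consider an $N$-user protocol with failure probability $1/4$. Fano's inequality and the chain rule give $4N\varepsilon^2p^2\ge\frac34\ln k-\ln2\ge\frac12\ln k$. So $N\ge n/1728$.

**Step 3: With corruption.** Suppose the data come from $P_2$. By maximal coupling at each step, an LTC adversary can give the reports the law they have under $P_1$, with at most $N\varepsilon p$ changes in expectation. The protocol then outputs $1$ with probability at least $3/4$.

If the attack is stopped when its budget runs out, this probability must be at most $1/4$. So the full attack exceeds the budget with probability at least $1/2$. Markov's inequality gives $N\ge m_{\rm post}/(2\varepsilon p)$.

A CTL adversary achieves the same effect by replacing each datum $2$ by $1$, which takes $Np$ changes in expectation. So $N\ge m_{\rm pre}/(2p)$. Together these give $N\ge m/(4\varepsilon p)$. Combining this with Step 2 finishes the proof. □

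## B Proof of Proposition 2

Take $\mathcal A$ from Theorem 2, with cost $S=\varepsilon^2n\omega(n)$. If $S<1$, then $\mathcal A$ asks no queries and we run it with no users. Otherwise $\varepsilon\ge1/n$. Apply Theorem 3 with LTC budget $lm$, $\kappa=1/l$ and $f=\lfloor\ln(1/\delta)/l^3\rfloor$. Then $\lambda=O(l)$, and the number of users is as claimed after enlarging the constant in $\omega$.

Every channel in Appendix D outputs a sign with mean in $[-\varepsilon/3,\varepsilon/3]$. So the report on a replaced datum can be coupled with the report on the true datum, with disagreement probability at most $\varepsilon/3$. By Markov's inequality, there are at most $l\varepsilon m_{\rm pre}$ disagreements, except with probability $1/l$. Outside this event, the execution coincides with one under an LTC adversary of budget $lm$.

For large $n$ we have $(600S)^{2f}100^{3f}\le n^{4f}\le\delta^{-1/l}$. The failure probability is therefore at most $(1+1/l)\delta^{1-2/l}+2/l$. Since $\delta^{1-t}\le\delta+t$ for $t\in[0,1]$, this is at most $\delta+6/l$. □

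## C Proof of Theorem 2

Fix $P$ and $E$. The construction does not depend on them. For a coin algorithm, define

$$\mathrm{Risk}(\mathcal A)=\sup_{\text{oracles}}\mathbb E\big[100^{-\#\text{faults}}\,\mathbb 1\{\text{output}\in E\}\big].$$

Since $\mathrm{Fail}_f\le100^f\,\mathrm{Risk}$, it suffices to bound the risk.

Let $V(\sigma)$ be the same supremum when $\mathcal A$ is started from the history $\sigma$ and only future faults are counted. At a halted state, $V$ is the indicator that the output lies in $E$. By backward induction, if one step leads from $\sigma$ to $\sigma'$, then:

- (V1) $\mathbb EV(\sigma')=V(\sigma)$ for an internal random step or a legal flip;
- (V2) $V(\sigma')\le V(\sigma)$ for an illegal flip or a non-faulty answer;
- (V3) $V(\sigma')\le100V(\sigma)$ for a faulty answer.

We use repeatedly that $B$ exceeds any fixed power of $l$ for large $n$.

**Lemma 1.** *Let $\mathcal A$ have type $(q,M,s)$ with $B\le q\le n^2$ and $M\le n$. Then Algorithm 1 is a coin algorithm $\mathcal A'$ of type $(2d^2q/B,\ M',\ B(s+B^4M^2))$. With $\theta=l^{-2}$,*

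$$\mathrm{Risk}(\mathcal A')\le(1+1/n)\,\mathrm{Risk}(\mathcal A)^{1-\theta}.$$

*Proof.* There are at most $q/B+1\le2q/B$ commitments. Each takes at most $d$ tests of at most $d$ flips. A stretch of $\mathcal A'$ contains at most one trial, and a trial contains at most $B$ stretches of $\mathcal A$ and $B$ estimates. This gives the type.

Now fix an oracle, and condition on the whole past before a trial that starts at $\sigma$. Let $\sigma'$ be the trial's final state. Let $F_1$ count the trial's faults on queries of $\mathcal A$, and let $F_2$ count its faults on estimates. Put $x_j=Ph_j$ if the $j$-th estimate was not faulty, and $x_j=0$ otherwise. Define

$$\Lambda=\prod_j(1+x_j),\qquad U=V(\sigma')\,100^{-F_1}10^{-F_2}.$$

**Step 1: Change of measure.** The factor $z_j/(1+z_jb_j)$ has conditional mean zero and absolute value at most $10$. Therefore $|h_j|\le20M$ and $\sum_j|x_j|\le10/B$. It also follows that $\mathbb E\Lambda=1$ and $\Lambda\in[1-10/B,\,3/2]$.

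We claim that the running value of $\Lambda U$ is a supermartingale during the trial. Internal steps and queries of $\mathcal A$ are covered by (V1)–(V3). An estimate together with its simulated flip falls into one of three cases.

- *The estimate is not faulty and the flip is legal.* Then $b_j=a_j$ and $\frac{1+z_jb_j}2(1+x_j)=\frac{1+z_jPg_j}2$, so (V1) applies.
- *The estimate is not faulty and the flip is illegal.* Then $1+x_j$ is positive with mean one, and (V2) applies.
- *The estimate is faulty.* Each outcome of a legal flip has probability at least $1/10$. So by (V1) or (V2), $V$ grows by a factor of at most $10$. The increase in $F_2$ cancels this factor.

Hence

$$\mathbb E[\Lambda U]\le V(\sigma),\qquad \mathbb EU\le\frac{V(\sigma)}{1-10/B}\le2V(\sigma).\tag{2}$$

**Step 2: Clipping is rare.** Fix $x$, $k$ and the colors, which we may regard as drawn independently of the trial. Since $(dk^k/k!)^{1/k}\le ed$, the value $G_i(x)$ is a sum of at most $B$ martingale differences, each bounded by $20edM$. Azuma's inequality gives $\mathbb P[|G_i(x)|>M']\le2e^{-d}$.

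Let $\Delta$ be the average of $\sum_iP|G_i-\bar G_i|$ over $k$ and the colors. It is a function of the trial. Integrating over $x$ gives $\mathbb E\Delta\le40ed^2MBe^{-d}$. So $\Gamma=\min\{1,4\Delta+2^{-d}\}$ satisfies $\mathbb E\Gamma\le e^{-d/2}$.

**Step 3: The test.** Let $A$ be the probability of passing, given the trial. Suppose first that $F_2=0$, so that $Ph_j=x_j$ for all $j$. A set of $k$ indices receives all $k$ colors with probability $k!/k^k$. Thus

$$\mathbb E_{k,\text{colors}}\prod_{i=1}^kPG_i=\sum_{k=1}^d\sum_{|I|=k}\prod_{j\in I}x_j.$$

The right side differs from $\Lambda-1$ by at most $\sum_{k>d}(10/B)^k\le2^{-d}$.

We also have $|PG_i|\le10ed/B\le1/2$. Write $u=\sum_iP|G_i-\bar G_i|$. If $u\le0.3$, all the flips are legal, and the mean of their product is within $u$ of $\prod_iPG_i$. Otherwise it is within $2\le7u$. Averaging over $k$ and the colors gives $|A-\Lambda/2|\le\Gamma$.

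If $F_2\ge1$, we use only that $\Lambda/2\in[1/4,3/4]$. In both cases,

$$10^{-F_2}A\le\Lambda/2+\Gamma,\qquad10^{-F_2}(1-A)\le1-\Lambda/2+\Gamma.\tag{3}$$

**Step 4: Combining the steps.** Let $W=V^{1-\theta}$, $\pi=100^{-F_1-F_2}$ and $\zeta=2e^{-l^2/2}$. Then $\pi W(\sigma')\le10^{-F_2}U^{1-\theta}$.

By (2) and Jensen's inequality under the measure with density $\Lambda$, we have $\mathbb E[\Lambda U^{1-\theta}]\le W(\sigma)$. Since $\Gamma\le1$, Hölder's inequality gives

$$\mathbb E[\Gamma U^{1-\theta}]\le(\mathbb E\Gamma)^\theta(\mathbb EU)^{1-\theta}\le\zeta W(\sigma).$$

With (2) and (3), we obtain

$$\mathbb E[\pi W(\sigma')\mathbb 1_{\rm pass}]\le(\tfrac12+\zeta)W(\sigma),\qquad\mathbb E[\pi\mathbb 1_{\rm fail}]\le\tfrac12+\zeta,\qquad\mathbb E[\pi W(\sigma')]\le2W(\sigma).$$

Now sum over which of the $d$ trials is committed. One commitment multiplies the expectation of $100^{-\#\text{faults}}\,W(\text{committed state})$ by at most

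$$\sum_{i=1}^{d-1}(\tfrac12+\zeta)^i+2(\tfrac12+\zeta)^{d-1}\le1+n^{-4}.$$

There are at most $n^2$ commitments, and $W=V$ at halted states. This proves the lemma. □

**The first coin algorithm.** We use the rejection sampling of [KLNRS11; BS15]. Fix a point $x_0$. To simulate a user with channel $Q$, draw $y\sim Q(\cdot|x_0)$, and accept it if $\mathrm{Flip}(g_y)=+1$, where

$$g_y(x)=\frac{Q(y|x)}{Q(y|x_0)\cosh\varepsilon}-1.$$

Here $|g_y|\le\tanh\varepsilon\le\min\{\varepsilon,4/5\}$. An attempt produces and accepts $y$ with probability $QP(y)/(2\cosh\varepsilon)$, so it rejects with probability less than $0.7$. After $d$ rejections, use a fresh sample from $Q(\cdot|x_0)$.

The law of the simulated report is at most $(1+e\cdot0.7^d)\,QP$ pointwise. We obtain a coin algorithm $\mathcal A_0$ of type $(nd,\varepsilon,0)$ with risk at most $(1+1/n)\Pi_P(E)$.

**The recursion.** Apply Lemma 1 as long as $q_j\ge B$. By induction, $\mathcal A_j$ has type $(q_j,M_j,s_j)$ with

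$$q_j=nd\,(2d^2/B)^j,\qquad M_j^2=\varepsilon^2(6000d^3B)^j,\qquad s_j\le B^4M_j^2.$$

The recursion stops after $r=O(\sqrt{\ln n/\ln\ln n})$ steps, with $1\le q_r<B$. For $j\le r$,

$$q_jM_j^2=\varepsilon^2nd\,(12000d^5)^j\le\varepsilon^2n\,e^{O(\sqrt{\ln n\ln\ln n})}.$$

In particular $M_j\le n$, as the lemma requires.

Finally, let $\mathcal A$ run a single trial of $\mathcal A_r$ from its initial state, with no test. The trial reaches a halted state because $q_r<B$. So $\mathcal A$ is an SQ algorithm, and its cost is at most $3B^4q_rM_r^2\le\varepsilon^2n\omega(n)$. By (2) and $r\theta\le1/l$,

$$\mathrm{Risk}(\mathcal A)\le\frac{(1+1/n)^{r+1}}{1-10/B}\,\Pi_P(E)^{(1-\theta)^r}\le(1+1/l)\,\Pi_P(E)^{1-1/l}.\qquad\square$$

## D Proof of Theorem 3

### D.1 One batch of users

**Lemma 2.** *There is a universal constant $C_1$ with the following property. Let the queries $(\psi_i,\tau_i)$ have total cost at most $w$, where $w\ge1$. Let $\gamma\in(0,1]$, $\lambda\ge C_1\ln(2w/(\varepsilon\gamma))$ and $n_0=C_1\lambda^2w/(\varepsilon\gamma)^2$. A non-interactive batch of $b\ge n_0$ one-bit $\varepsilon$-LDP reports yields estimates $v_i$ such that the following holds with probability at least $1-e^{-\lambda}$. For every $\beta$ and every way of changing $\beta b$ reports, at most $n_0\beta^2$ indices have $|v_i-P\psi_i|>\gamma\tau_i$.*

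We call these indices *misses*.

*Proof.* Let $D=2\sqrt{w\lambda}$. The analyzer draws independent uniform signs $s_{ui}$. User $u$ clips $\sum_is_{ui}\psi_i(X_u)/\tau_i$ to $[-D,D]$, obtaining $\Phi_u$, and reports a sign with mean $\varepsilon\Phi_u/(3D)$. This is $\varepsilon$-LDP because $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon$. Malformed reports are read as $+1$. From the received signs $Z_u$, set

$$v_i/\tau_i=\frac{3D}{\varepsilon b}\sum_us_{ui}Z_u.$$

*Without corruption.* The estimate would be unbiased if there were no clipping. The unclipped sum is at most $w$ in absolute value, and it is clipped with probability at most $2e^{-2\lambda}$. There are at most $w$ queries. By Hoeffding's inequality, except with probability $2we^{-2\lambda}$, every $i$ satisfies

$$|v_i-P\psi_i|/\tau_i\le2we^{-2\lambda}+\frac{12\lambda\sqrt w}{\varepsilon\sqrt b}\le\gamma/2.$$

*With corruption.* Consider a set $I$ of $k\ge1$ queries, a set $R$ of $r\ge e^{-\lambda}b$ users, and signs $\sigma_i,c_u$. By Hoeffding's inequality, the bound

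$$\sum_{i\in I,\,u\in R}\sigma_ic_us_{ui}\le\sqrt{8\lambda kr(k+r)}\tag{4}$$

fails with probability at most $e^{-4\lambda(k+r)}$. There are at most $(2w)^k(2eb/r)^r\le e^{2\lambda(k+r)}$ such choices. Summing over $k$ and $r$, we find that (4) holds for all of them except with probability $e^{-2\lambda}$. By convexity, it then holds for all $c_u\in[-1,1]$. The two exceptional probabilities add up to at most $e^{-\lambda}$.

Suppose that $\beta b$ changes cause $k\ge1$ misses. Each missed value $v_i/\tau_i$ has moved by more than $\gamma/2$. Pad the set of changed users to size $r=\max\{\beta b,\lceil e^{-\lambda}b\rceil\}$. Then (4) gives

$$\frac\gamma2<\frac{34\lambda\sqrt w}\varepsilon\Big(\frac{\sqrt r}b+\frac r{b\sqrt k}\Big)\le\frac{34\lambda\sqrt w}\varepsilon\Big(\frac2{\sqrt b}+e^{-\lambda}+\frac\beta{\sqrt k}\Big).$$

For large $C_1$, the first two terms on the right contribute at most $\gamma/4$. Rearranging gives $k\le n_0\beta^2$. □

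### D.2 The protocol

Round the tolerances down so that all costs are powers of two. This at most doubles the cost, and in the rest of this appendix $S$ denotes the doubled bound. Put $\tau_0=\sqrt{(f+1)/S}$. Queries with $\tau<\tau_0$ are *skipped*, meaning that we answer them with $0$. A run contains at most $f$ of them.

**The stored tree.** Each node holds a state of $\mathcal A$ that either has halted (a leaf) or asks a query $(\psi,\tau)$ with $\tau\ge\tau_0$. The root is obtained by running $\mathcal A$ to its first such state. *Opening* a node $\nu$ consists of three actions, in this order.

1. Store an estimate $v_\nu$ of $P\psi$, called the *proposal*.
2. Draw $T_\nu$ uniformly from $[\tau/2,\tau]$.
3. Create two children. The *redo* child holds the same state as $\nu$. The *keep* child is obtained by giving $v_\nu$ to $\mathcal A$ and continuing with fresh coins.

Nothing in the tree is ever erased. The threshold $T_\nu$ will be compared only with numbers from a finite set, so it can be implemented by a discrete coin.

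The *correct verdict* at $\nu$ is keep if $|v_\nu-P\psi|\le T_\nu$, and redo otherwise. The *margin* of $\nu$ is $\rho_\nu=\big||v_\nu-P\psi|-T_\nu\big|$.

**Requests.** A walk down the tree makes the following requests at a node $\nu$.

- First it makes an *open request*, of cost $\tau^{-2}$. Serving this request opens $\nu$, unless $\nu$ is already open.
- Then it makes *checks*, which are the queries $(\psi,t)$ for $t=\tau/8,\tau/16,\dots$. It stops after an answer $u$ if $\big||v_\nu-u|-T_\nu\big|>t$ or $t\le\tau_0$.

The walk then moves to the keep child if $|v_\nu-u|\le T_\nu$, and to the redo child otherwise. A *transcript* $h$ is a list of served requests with their answers. Together with the tree, it determines the pending request.

**Parameters.** Choose $J$ with $512S\le2^J<1024S$, and set

$$\gamma=\frac1{8(J+1)},\qquad\mu=\frac{f+1}{3(J+1)2^J}.$$

Multiply $\lambda$ by a large constant, so that Lemma 2 applies for all $w\le(J+1)2^J$ and $2^{J+1}e^{-\lambda}\le\kappa/3$. Set

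$$K_0=\frac{C_1\lambda^2(J+1)}{(\varepsilon\gamma)^2},\qquad K=\Big\lceil K_0+\frac{24m}\kappa\sqrt{\frac{(J+1)K_0}{S(f+1)}}\ \Big\rceil.$$

**Algorithm 2: $\mathrm{Walk}_j(h)$**

1. If $j=0$, let $h'=h$. Otherwise let $h'=\mathrm{Walk}_{j-1}(\mathrm{Walk}_{j-1}(h))$.
2. Run the batch of Lemma 2 on $K2^j$ fresh users. Its queries are the checks in $h'\setminus h$, together with the query of the pending request if that request costs exactly $2^j$.
3. *Flag* a check $(\psi,t)$ in $h'\setminus h$ if its recorded answer differs from the new estimate by more than $2j\gamma t$.
4. If there are more than $(2j+1)\mu2^j$ flags, return $h$.
5. Otherwise, if the pending request costs $2^j$, serve it with the new estimate and append it to $h'$. Return $h'$.

The protocol runs $\mathrm{Walk}_J(\emptyset)$. If the returned transcript ends at a leaf, it gives that leaf's output. Otherwise it aborts.

By induction, a level-$j$ call appends requests of total cost at most $(j+1)2^j$, and its batch has at most the same cost. So Lemma 2 applies with $w=(J+1)2^j$. The number of users is $(J+1)2^JK$. This is as claimed, since $J=O(\lambda)$ and $K_0=O(\lambda^5/\varepsilon^2)$.

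### D.3 Analysis

**Step 1: What the budget can buy.** The queries of a batch are fixed before its users arrive. So with probability at least $1-\kappa/3$, the conclusion of Lemma 2 holds in every batch. Assume this event. A level-$j$ batch with $r$ corrupted reports then has at most $K_0r^2/(K^22^j)$ misses.

Call a level-$j$ batch *bad* if it has more than $\mu2^j$ misses. This requires $r>K2^j\sqrt{\mu/K_0}$. Call a node *tampered* if its proposal was a miss. This requires $r\ge K/(\tau_\nu\sqrt{K_0})$, and each batch opens at most one node. Since the values of $r$ sum to at most $m$, the choice of $K$ gives

$$\sum_{\text{bad batches}}2^j\le\frac{2^J}6,\qquad\sum_{\text{tampered }\nu}\frac1{\tau_\nu}\le Z:=\frac\kappa{24}\sqrt{S(f+1)}.\tag{5}$$

In particular, the top batch is not bad.

**Step 2: Few faulty checks survive.** Call the answer to a check $(\psi,t)$ *$j$-wrong* if its error exceeds $(2j+1)\gamma t$. Consider a level-$j$ call whose batch is not bad. Every $j$-wrong answer that it appends was either flagged or missed. So it appends at most $2(j+1)\mu2^j$ of them.

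At the top level this bound is less than $f+1$. Since $(2J+1)\gamma\le1$, the final transcript contains at most $f$ faulty checks.

**Step 3: Progress.** Call a call *clean* if neither its own batch nor the batch of either direct subcall is bad. A flagged check is $(j-1)$-wrong or missed. So by Step 2, a clean call sees at most $2j\mu2^j+\mu2^j$ flags, and it does not return in line 4.

Say that a level-$j$ call ends *blocked* if it ends at a leaf or with a pending request of cost greater than $2^j$. Let its *loss* be the sum of $2^{\text{level}}$ over the unclean calls in its recursion tree, itself included.

*Claim.* Each level-$j$ call ends blocked or appends cost at least $2^j$ minus its loss.

The claim is trivial for an unclean call. For a clean call, consider the situation after line 1.

- If the walk is at a leaf, or the pending cost exceeds $2^j$, the call ends blocked.
- If the pending cost equals $2^j$, line 5 appends that much.
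- Otherwise the pending cost is at most $2^{j-1}$, so the second subcall did not end blocked. Neither did the first, since the second could then have appended nothing. The claim follows by induction.

A bad level-$j$ batch contributes at most $2^j+2^{j+1}$ to the total loss. By (5), the top call ends blocked or returns a transcript of cost at least $2^{J-1}\ge256S$.

**Step 4: Few margins are small.** Whether a node is tampered is determined before $T_\nu$ is drawn, and $T_\nu$ has density $2/\tau_\nu$. Put

$$c_\nu=\frac{128}{\tau_\nu^2}+\frac{32}{\max\{\tau_0,\rho_\nu\}^2}.$$

Conditionally on the past, and using $\tau_\nu\ge\tau_0$,

$$\mathbb P[\rho_\nu\le2\tau_0]\le\frac{8\tau_0}{\tau_\nu},\qquad\mathbb Ec_\nu\le\frac{384}{\tau_0\tau_\nu}.$$

Sum over the tampered nodes in the order in which they are opened, for as long as $\sum1/\tau_\nu\le Z$. The two sums have unconditional expectations at most $\kappa(f+1)/3$ and $16\kappa S$. On the event of Step 1, they include all tampered nodes. By Markov's inequality, outside a further event of probability $2\kappa/3$,

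$$\#\{\text{tampered }\nu:\rho_\nu\le2\tau_0\}\le f,\qquad\sum_{\text{tampered }\nu}c_\nu\le48S.\tag{6}$$

**Step 5: The walk reaches a leaf.** If the last check at a node has tolerance $t$, the requests at that node cost at most $2t^{-2}$. We always have $t\ge\tau_0/8$. The nodes in the final transcript are of three kinds.

- *Nodes with a faulty check.* There are at most $f$ of them, and they cost at most $128f/\tau_0^2\le128S$.
- *Other untampered nodes.* The first check gives $|v_\nu-u|\le\tau/4$. So the walk stops checking and makes the correct verdict, keep. These nodes carry distinct queries from one run of $\mathcal A$, and they cost at most $65S$.
- *Other tampered nodes.* Either $t=\tau/8$, or the check at tolerance $2t$ did not stop. In the second case $2t>\tau_0$ and $\rho_\nu\le4t$. So the node costs at most $c_\nu$, and by (6) these nodes cost at most $48S$.

An unfinished last node obeys the same bounds. The total is at most $241S<256S$, so the top call ends blocked. No request costs more than $64/\tau_0^2\le2^J$. Hence the walk has reached a leaf.

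If a node has no faulty check and $\rho_\nu>2\tau_0$, its last check satisfies $\big||v_\nu-u|-T_\nu\big|>t$, and its verdict is correct. By Step 2 and (6), the final path has at most $2f$ incorrect verdicts. Its length is at most $241S$.

**Step 6: The adversary has few paths to choose from.** Fix a set $I\subseteq\{1,\dots,\lfloor241S\rfloor\}$ with $|I|\le2f$. Let $\mathrm{path}_I$ follow the incorrect verdict at the steps in $I$, and the correct verdict at all other steps. When one of its nodes is opened, its next direction is determined by $v_\nu$, $T_\nu$ and $P$. This happens before the coins of the keep child are drawn.

It follows that $\mathrm{path}_I$ is a run of $\mathcal A$ against an oracle in the sense of Definition 4. This oracle simulates the users, the adversary and the rest of the tree. It answers $v_\nu$ whenever $\mathrm{path}_I$ keeps at $\nu$, and it answers $0$ to skipped queries. If the simulated protocol ends first, it continues arbitrarily.

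A correctly kept proposal has error at most $T_\nu\le\tau$, so it is not a fault. Thus a completed $\mathrm{path}_I$ has at most $|I|+f\le3f$ faults. It therefore ends at a leaf with output in $E$ with probability at most $\mathrm{Fail}_{3f}(\mathcal A)$.

Except with probability $\kappa$, the protocol outputs the leaf of $\mathrm{path}_I$ for some such $I$. There are at most $(241S+1)^{2f}$ sets $I$. In terms of the original cost bound, this is at most $(600S)^{2f}$. A union bound completes the proof. □

## E Proof of Theorem 4

**Part (i).** Apply Proposition 2 with $m=\alpha N$ for LTC, or $m=\varepsilon\alpha N$ for CTL. The choices of $n$ and $\delta$ make each of the two terms in the user count at most $N/2$. The failure probability is at most $e^{-2}+6/l\le1/4$.

**Part (ii).** The argument follows the estimation-to-decisions pattern of [FKQR21; CR25]. Let $\Pi$ be an $N$-user protocol that has error at most $\rho$ with probability $3/4$ under LTC budget $\lfloor\alpha N\rfloor$.

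**Step 1: What robustness implies.** For any distribution $\bar P$, let $\mathcal Q(\bar P)$ be the law of the channel given to a uniformly random user in an uncorrupted run of $\Pi$ on $\bar P$. Put

$$\Delta(P,\bar P)=\mathbb E_{Q\sim\mathcal Q(\bar P)}\mathrm{TV}(QP,Q\bar P).$$

By maximal coupling, an adversary can make a run on $P\in\mathcal P$ look like a run on $\bar P$, with $N\Delta(P,\bar P)$ changes in expectation. It exceeds its budget with probability at most $\Delta(P,\bar P)/\alpha$. Hence

$$\Pi_{\bar P}\big(\text{ball of radius }\rho\text{ around }\vartheta(P)\big)\ge3/4-\Delta(P,\bar P)/\alpha.\tag{7}$$

**Step 2: The new protocol.** Put a uniform prior on the net. At each time $t\le n$, let $\bar P_t$ be the posterior mean, draw $Q_t\sim\mathcal Q(\bar P_t)$, and collect the report $Y_t$. By Bayes' rule and (1),

$$R:=\prod_{t=1}^n\sqrt{\frac{Q_t\bar P_t(Y_t)}{Q_tP(Y_t)}}\ \ge\ \sqrt{e^{-H}(1+2/n)^{-n}}\ \ge\ e^{-H/2-1}.$$

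Write $\Delta_t=\Delta(P,\bar P_t)$. The Hellinger affinity of two laws is at most $1-\mathrm{TV}^2/2$. So, given the past before $Q_t$ is drawn, the $t$-th factor of $R$ has mean at most $e^{-\Delta_t^2/2}$. Markov's inequality applied to $R\,e^{\sum_t\Delta_t^2/2}$ shows that, with probability at least $1-\delta$,

$$\sum_t\Delta_t^2\le H+2+2\ln(1/\delta)\le\alpha^2n/64.$$

On this event, the average of the $\Delta_t$ is at most $\alpha/8$. By (7), the mixture $\frac1n\sum_t\Pi_{\bar P_t}$ then gives mass at least $5/8$ to the ball of radius $\rho$ around $\vartheta(P)$. The analyzer knows this mixture, and outputs any point whose ball of radius $\rho$ has mass greater than $1/2$. The two balls intersect, so the error is at most $2\rho$. □
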